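# A Sharp Participation Threshold for Over-parameterized Federated Learning with Persistent Cohorts and Bursty Link Failures

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how far the $\mathcal O(1/R)$ rate of Local SGD with partial participation extends when participation is correlated over time. The $n$ local losses are smooth, possibly nonconvex, and satisfy the strong growth condition with constant $\rho>1$. If each uniformly random cohort of $S$ agents is kept for $\tau$ rounds, the optimal squared gradient norm after $R\ge\tau$ rounds is $\Theta(1/R)$ when $S/n>1-1/\sqrt\rho$, and $\Theta((1+\tau/S)/R)$ when $S/n<1-1/\sqrt\rho$. On a star whose links fail in independent Markov bursts with correlation time $\tau$, the rate changes from $\Theta(1/R)$ to $\Theta((1+\tau/n)/R)$ as the mean failure probability crosses $1/\sqrt\rho$. This second result needs $n$ at least of order $\log\tau$, and known failure probabilities bounded away from one. All rates are for fixed $\rho$, a fixed margin from the threshold, and sufficiently many agents. The lower bounds cover all randomized first-order algorithms with any finite query budget. They use a dimension that grows with this budget and is exponential in the number of cooperating agents.**

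## I. Introduction

Federated learning must work with whichever agents can be reached. For over-parameterized models, this appears to cost very little. Qin, Yevale, and Etesami [1] showed that, under the Strong Growth Condition (SGC), Local SGD reaches squared gradient norm $\mathcal O(\rho L\Delta/R)$ in $R$ rounds. Here $L$ is the smoothness constant and $\Delta$ is the initial optimality gap. Their bound does not depend on the number $S$ of participating agents.

That analysis draws a new set of agents in every round. In practice, a device or link that is down now will probably be down a moment later. The authors of [1] ask what happens under other participation models, including link failures that are not i.i.d.

One might expect such persistence to be harmless. At any fixed point, a random half of the agents estimates the gradient with relative error $\mathcal O(\sqrt{\rho/n})$. We show that this intuition fails for every algorithm. Below an explicit threshold, a cohort of $S$ agents is worth only $\Theta(S)$ gradient steps in the worst case, however long its members compute and communicate.

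### A. Related Works

The SGC was used to analyze SGD in [2] and Local SGD in [1], [3]. The nonconvex lower bound of [3] concerns the stepsize of Local SGD itself. Patel et al. [4] give nonconvex lower bounds for zero-respecting algorithms, with either full participation or fresh agents in each round. The lower bounds of [5], [6] cover randomized algorithms but count oracle queries, so they do not limit a cohort that can be queried at will. Novoselov et al. [7] obtain nearly tight bounds under interpolation with a finite pool of reusable samples, for convex losses.

Upper bounds under correlated participation appear in [8], [9]. Even [10] proves a lower bound when one component at a time is selected by a Markov chain. In our setting a constant fraction of the agents may be present at once. A heterogeneity-dependent breakdown point is known for Byzantine agents [11]. Our agents are honest, and failures are random and independent of the losses.

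We use several existing ideas. The chain function, the random rotation, and the radial treatment of large queries are adapted from Carmon et al. [12]. Using exponentially many coordinates so that every sample misses one goes back to Shalev-Shwartz et al. [13], and Amir et al. [14] used such a coordinate to make gradient descent overfit. The exhaustion of a reused sample is the subject of adaptive data analysis [15], which Livni [16] applied to gradient estimates. Those works concern particular learning rules or accurate answers to queries. We need a bound for all optimization algorithms that also respects the SGC with the right constant.

### B. Contributions and Organization

For fixed $\rho$ and a fixed margin from the threshold $1-1/\sqrt\rho$, and with the dimension unrestricted, we prove the following.

- A period during which agents communicate only within groups of size $S$, with $S/n$ below the threshold, is worth $\mathcal O(S)$ gradient steps (Theorem 2). One construction obstructs all such groups at once.
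- This gives the minimax rate, with no logarithmic gap, for every sequence of uniformly random cohorts whose sizes respect the margin (Theorem 1). In particular, below the threshold the $1/R$ rate of [1] remains attainable exactly when $\tau=\mathcal O(S)$.
- We obtain the minimax rate for bursty links on a star, under the conditions stated in the abstract (Theorem 3). For permanent failures on general networks, the same threshold applies to the size of the largest surviving component (Corollary 1).

To our knowledge, these are the first matching bounds for these participation models. We do not determine the optimal dependence on $\rho$ or on the margin.

Section II sets up the problem. Section III treats persistent cohorts and proves the main lower bound. Section IV treats link failures, and Section V concludes.

## II. Problem Formulation

The agents $[n]=\{1,\dots,n\}$ wish to minimize
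$$f(\mathbf z)=\frac1n\sum_{i=1}^n f_i(\mathbf z),\qquad f_i(\mathbf z)=\mathbb E_{\xi_i}[f_i(\mathbf z,\xi_i)].$$
An *instance*, in any finite dimension, satisfies the assumptions of [1]. Each $f_i(\cdot,\xi_i)$ is $L$-smooth, the stochastic gradients are unbiased, $f$ attains its minimum $f^*$, $f(0)-f^*\le\Delta$, and the following holds.

**Assumption 1 (SGC):** For all $i$ and $\mathbf z$,
$$\mathbb E_{\xi_i}\|\nabla f_i(\mathbf z,\xi_i)\|^2\le\rho\|\nabla f(\mathbf z)\|^2 .$$

We fix a margin $\gamma\in(0,1/2]$ and write
$$S_\pm=(1-\rho^{-1/2}\pm\gamma)\,n .$$
Throughout, we assume $S_-\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *schedule* lists the links that work in each of $R$ rounds. It is random, and its law does not depend on the instance. In a round, each agent makes adaptive queries to its own oracle, which returns a sample value and gradient. Messages of any size cross the working links before and after these queries. A server, if present, has no oracle.

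An algorithm may be randomized and may know the schedule in advance. Its output is any measurable function of its random seed, the schedule, and all oracle answers. We require only that it make at most $Q$ queries, for some finite $Q$ that does not depend on the dimension.

The *minimax error* $\mathcal E$ is the infimum of those $\epsilon$ for which some algorithm, on every instance, outputs $\hat{\mathbf z}$ with $\|\nabla f(\hat{\mathbf z})\|^2\le\epsilon$ with probability at least $2/3$.

**Definition 1:** A schedule has *profile* $(S_1,\dots,S_P)$ if its rounds can be split into $P$ consecutive, possibly empty, *phases* with the following property. In phase $r$ the agents are partitioned into *groups* of size at most $S_r$. The queries of a group can depend only on the seed, the schedule, all answers from earlier phases, and that group's own earlier answers. We call $S_r$ the *cap* of phase $r$.

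A single round is always a phase with cap $1$. An interval of rounds is a phase with cap $S$ if the links that work at some time during it form components with at most $S$ agents each.

## III. Optimal Rates with Persistent Cohorts

Consider a star network whose rounds are divided into epochs $k=1,\dots,E$. Epoch $k$ lasts $\tau_k\ge1$ rounds, during which the server can reach only a cohort of $n_k\ge1$ agents. The numbers $\tau_k,n_k$ are fixed, and the cohorts are independent and uniformly random. The model of [1] is $\tau_k=1$, $n_k=S$.

Algorithm 1 averages over a large cohort, but uses the members of a small cohort one at a time and never twice.

**Algorithm 1** SGD with Persistent Cohorts

1. Set $\mathbf z=0$ and $\eta=\gamma/(\rho L)$.
2. For each epoch $k$:
   - If $n_k\ge S_+$, then in each round let $\mathbf h$ be the average of the cohort's stochastic gradients at $\mathbf z$, and set $\mathbf z\leftarrow\mathbf z-\eta\mathbf h$.
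   - Otherwise, order the cohort at random. For each of its first $\min\{\tau_k,n_k,\lceil n/(2\sqrt\rho)\rceil\}$ members $i$, spend one round on the update $\mathbf z\leftarrow\mathbf z-\eta\nabla f_i(\mathbf z,\xi_i)$.
3. Choose one of the updates uniformly at random, and output its starting point $\hat{\mathbf z}$.

### A. Convergence Rate Analysis

**Theorem 1:** Suppose every epoch has $n_k\le S_-$ or $n_k\ge S_+$, and let
$$R_{\rm eff}=\sum_{k:\,n_k\ge S_+}\tau_k+\sum_{k:\,n_k\le S_-}\min\{\tau_k,n_k\}.$$
Then Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat{\mathbf z})\|^2\le4\rho^{3/2}L\Delta/(\gamma^2R_{\rm eff})$, and
$$c\gamma^5\,\frac{L\Delta}{R_{\rm eff}}\le\mathcal E\le\frac{12\rho^{3/2}}{\gamma^2}\,\frac{L\Delta}{R_{\rm eff}} .$$

For epochs of equal length $\tau$ and size $S\le S_-$, we have $R_{\rm eff}=R\min\{1,S/\tau\}$. If such a cohort is never replaced, the error stays of order $L\Delta/S$ as $R\to\infty$. The lower bound comes from the following result.

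**Theorem 2:** Fix integers $S_1,\dots,S_P\in[1,S_-]$. Suppose the schedule has profile $(S_1,\dots,S_P)$ with probability at least $3/4$. For every algorithm there is an instance with exact gradients on which, with probability at least $1/2$,
$$\|\nabla f(\hat{\mathbf z})\|^2\ge\frac{c\gamma^5L\Delta}{S_1+\dots+S_P}.\tag{1}$$
The algorithm may even output up to $Q$ points, and then (1) holds for all of them simultaneously.

The last statement shows that (1) also bounds the criterion $\min_r\mathbb E\|\nabla f(\mathbf z_r)\|^2$ used in [1], up to a factor of two. We begin with the upper bounds, which are elementary.

**Lemma 1:** Let $\mathbf z_0=0$ and $\mathbf z_{t+1}=\mathbf z_t-\eta\mathbf h_t$ for $0\le t<M$. Suppose that, for some $a,B>0$ and conditionally on the history before step $t$,
$$\mathbb E_t\langle\mathbf h_t,\nabla f(\mathbf z_t)\rangle\ge a\|\nabla f(\mathbf z_t)\|^2,\qquad\mathbb E_t\|\mathbf h_t\|^2\le B\|\nabla f(\mathbf z_t)\|^2 .$$
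If $\eta=a/(BL)$, then $\frac1M\sum_{t<M}\mathbb E\|\nabla f(\mathbf z_t)\|^2\le2BL\Delta/(a^2M)$.

*Proof:* Smoothness gives $\mathbb E_tf(\mathbf z_{t+1})\le f(\mathbf z_t)-\frac{a^2}{2BL}\|\nabla f(\mathbf z_t)\|^2$. Take expectations and sum over $t$. ∎

By Jensen's inequality and the SGC, $\|\nabla f_i\|\le\sqrt\rho\|\nabla f\|$. Subtracting the agents outside a set $A$ from the full average gives
$$\Big\langle\frac1n\sum_{i\in A}\nabla f_i,\nabla f\Big\rangle\ge\Big(1-\sqrt\rho\,\frac{n-|A|}n\Big)\|\nabla f\|^2.\tag{2}$$
When the right side is nonnegative, (2) also holds with $1/|A|$ in place of $1/n$ on the left.

**Proposition 1:** Suppose each of $M$ steps averages the stochastic gradients of at least $S_+$ agents, chosen arbitrarily before that step's samples are drawn. With $\eta=\gamma/(L\sqrt\rho)$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla f(\hat{\mathbf z})\|^2\le2L\Delta/(\gamma^2M)$.

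*Proof:* Apply Lemma 1 with $a=\gamma\sqrt\rho$, from (2), and $B=\rho$, from convexity of the squared norm. ∎

*Proof of Theorem 1:* Regard an epoch with $n_k\le\min\{S_-,\tau_k\}$ as one phase with cap $n_k$. Regard every other epoch as $\tau_k$ phases with cap $1$. The caps sum to $R_{\rm eff}$, so Theorem 2 gives the lower bound.

For the upper bound, the agents used in a small epoch form a uniform sample without replacement from $[n]$. Condition on the updates made so far, but not on the unused part of the cohort. The next agent is then uniform on a set that omits fewer than $n/(2\sqrt\rho)$ agents. By (2), such a step satisfies the hypotheses of Lemma 1 with $a=1/2$ and $B=\rho$. Steps in large epochs satisfy them with $a=\gamma\sqrt\rho$ and $B=\rho$.

Thus $a=\gamma$ works for all steps, and there are at least $R_{\rm eff}/(2\sqrt\rho)$ of them. Lemma 1 and Markov's inequality finish the proof. ∎

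### B. The Hard Instance

The usual approach is to assign each link of a chain to a subset of the agents. Under the SGC that subset needs at least $n/\sqrt\rho$ members, and a random cohort of size $S$ misses it with probability at most $e^{-S/\sqrt\rho}$. This approach therefore calls for an exponentially long chain.

We instead place exponentially many obstacles in parallel. Each possible group $A$ has a coordinate that is dragged along as the chain advances, and only agents outside $A$ can pull it back. Its scale starts exponentially small and doubles at each level. After $\mathcal O(S)$ levels it is large enough to close the chain.

Put $q=\rho^{-1/2}+\gamma/2$. Then $q\ge\gamma/2$, $1-q\ge\gamma/2$, and $S_-\le(1-q)n$.

**Lemma 2:** For every integer $1\le S\le S_-$ there is a family of at most $(6e/\gamma)^S$ subsets of $[n]$, each of size at most $(1-q)n$, such that every set of at most $S$ agents lies in one of them.

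*Proof:* Let $b=\min\{n,\lceil2S/(1-q)\rceil\}$, so that $S\le b\le6S/\gamma$. Split $[n]$ into $b$ blocks of size at most $\lceil n/b\rceil$, and take all unions of $S$ blocks. There are at most $\binom bS\le(eb/S)^S$ of them. Their size is $S$ if $b=n$, and at most $2nS/b\le(1-q)n$ otherwise. ∎

*Levels.* Let $\alpha=c_0\gamma\le\min\{1/12,q\}$, where $c_0$ is a small absolute constant fixed in Lemma 4. Until then, no constant $C$ depends on $c_0$. Set $S_{P+1}=1$, and let $\mathcal F_r$ be the family of Lemma 2 for $S_r$.

Divide the *levels* $j=1,\dots,T$ into consecutive *stages* $r=1,\dots,P+1$, where stage $r$ has $2+\lceil\log_4|\mathcal F_r|\rceil$ levels. Then
$$T\le C\gamma^{-1}(S_1+\dots+S_P).\tag{3}$$
Level $j$ has a scale $\theta_j$. Within each stage the scales double from one level to the next, and the last one equals $2\alpha$. Hence $|\mathcal F_r|\theta_j^2\le\alpha^2$ at the first level of stage $r$.

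A level $j$ of stage $r$ has variables $w_j=(x_j,y_j)$, with $x_j\in\mathbb R$ and $y_j=(y_{jA})_{A\in\mathcal F_r}$. We write $s_{jA}=y_{jA}/\theta_j$. Sums over $A$ at level $j$ range over $\mathcal F_r$.

*The common part.* Fix smooth nondecreasing functions $\Psi,\Phi,\sigma$ with compactly supported derivatives such that:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi\ge0$, $\Phi'\ge1$ on $[-6,1]$, and $\Phi'=0$ on $[3/2,\infty)$;
- $\sigma(s)=s$ for $|s|\le6$, and $|\sigma|\le8$.

Let $\chi(t)=1-\Psi(t/2)$, which equals $1$ for $t\le1$ and $0$ for $t\ge2$. At the first level of a stage put $b_{jA}=1$. At other levels put
$$b_{jA}=\Psi\big(16(s_{j-1,A}^2+s_{jA}^2)\big).$$
Define
$$\nu_j=\theta_j^2\sum_Ab_{jA},\qquad\delta_j=\theta_j^2\sum_Ab_{jA}\,\sigma(s_{jA}),\qquad X_j=x_j+\delta_j,$$
$$\chi_j=\chi(\nu_j/\alpha^2),\qquad\psi_j=\chi_j\Psi(X_j),\qquad\phi_j=\chi_j\Phi(X_j).$$
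With the conventions $\psi_0=1$ and $\phi_{T+1}=0$, let
$$G(w)=-\sum_{j=1}^T\psi_{j-1}\phi_j .$$
Since $|\delta_j|\le8\nu_j$ and $\alpha\le1/12$,
$$\chi_j>0\quad\Longrightarrow\quad\nu_j<2\alpha^2\ \text{ and }\ |X_j-x_j|\le1/8.\tag{4}$$

*The local losses.* Let
$$\hat y_{jA}=\operatorname{sign}(y_{jA})\,(|y_{jA}|-\theta_j/16)_+,\qquad\omega_{iA}=\frac{n\,\mathbf 1\{i\notin A\}}{n-|A|}.$$
Then $0\le\omega_{iA}\le1/q$ and $\frac1n\sum_i\omega_{iA}=1$. Set
$$F_i(w)=G(w)+\frac12\sum_{j,A}\omega_{iA}\,\hat y_{jA}^2 .$$

Finally, let $\mathbf z=(z_1,\dots,z_T)\in(\mathbb R^d)^T$, and let $U_j$ be a linear isometry from the space of $w_j$ into $\mathbb R^d$. The map $\pi(z)=\chi(\|z\|-3)z$ is the identity for $\|z\|\le4$. It satisfies $\|\pi\|\le5$, and its first two derivatives have operator norm at most $C$. With $w_j(\mathbf z)=U_j^\top\pi(z_j)$, define
$$f_i(\mathbf z)=F_i(w(\mathbf z))+\frac1{2\alpha^2}\sum_j(\|z_j\|-3)_+^2.\tag{5}$$

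**Lemma 3:** Each $f_i$ is $C\alpha^{-2}$-smooth, $f$ attains its minimum, and $f(0)-f^*\le CT$. Moreover, for all $i$ and $j$,
$$\|\nabla\delta_j\|^2\le C\nu_j,\qquad\|\nabla_{z_j}(F_i\circ w)\|\le C/\alpha.\tag{6}$$

*Proof:* As a function of the $s$ variables, $b_{jA}$ is nonnegative with bounded Hessian, so $\|\nabla_sb_{jA}\|^2\le Cb_{jA}$. It follows that $\|\nabla_s(b_{jA}\sigma(s_{jA}))\|^2\le Cb_{jA}$.

Different sets $A$ involve disjoint variables, and adjacent scales in a stage differ by a factor of two. Therefore $\|\nabla\nu_j\|^2+\|\nabla\delta_j\|^2\le C\nu_j$. For the same reasons, the Hessians of $\nu_j$ and $\delta_j$ are block diagonal, with blocks of size at most two and bounded entries. Their norms are thus at most $C$.

The functions $\psi_j,\phi_j$ vanish where $\nu_j>2\alpha^2$. Elsewhere, the chain rule bounds their values, gradients, and Hessians by $C$, $C/\alpha$, and $C/\alpha^2$. Each term of $G$ involves at most three consecutive levels, so $\|\nabla_{w_j}G\|\le C/\alpha$ and $\|\nabla^2G\|\le C/\alpha^2$.

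The gradient of $F_i-G$ is $(1/q)$-Lipschitz, and its $j$th block has norm at most $5/q$ when $\|w_j\|\le5$. As $q\ge\alpha$, this gives (6). Because $\pi$ acts on each level separately, the gradient of $F_i\circ w$ has Lipschitz constant at most $C\alpha^{-2}+C\alpha^{-1}$.

The last term of (5) is $\alpha^{-2}$ times half the squared distance to a convex set, so it is $\alpha^{-2}$-smooth. It also makes $f$ coercive. Finally, $f(0)\le0$ and $f\ge-CT$. ∎

**Lemma 4:** If $c_0$ is small enough, the functions (5) satisfy Assumption 1. Moreover,
$$\psi_T(w(\mathbf z))=0\quad\Longrightarrow\quad\|\nabla f(\mathbf z)\|\ge\alpha/40.\tag{7}$$

*Proof:* Let
$$g_j=-\partial_{x_j}G=\chi_j\big(\psi_{j-1}\Phi'(X_j)+\Psi'(X_j)\phi_{j+1}\big)\in[0,C].$$
If $g_j>0$, then $\chi_j>0$ and $X_j<3/2$. In that case (4) and (6) give $x_j<2$ and $\|\nabla\delta_j\|\le C\alpha$.

Write $\nabla_yG=\mu-\sum_jg_j\nabla\delta_j$, where $\mu$ collects the derivatives through the factors $\chi_j$. The function $G$ is nonincreasing in each $\chi_j$, and each $\chi_j$ is nonincreasing in every $|y_{lA}|$. Hence $\mu_{lA}$ is zero or has the sign of $y_{lA}$. Since $\delta_j$ involves only levels $j-1$ and $j$,
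$$\Big\|\sum_jg_j\nabla\delta_j\Big\|\le C\alpha\|g\|.\tag{8}$$

We now split $\nabla f_i=v^i+\varepsilon^i$ and put $v=\frac1n\sum_iv^i$. Write the $j$th gradient block of the last term of (5) as $\lambda_jz_j$, with $\lambda_j\ge0$.

*Levels with $\|z_j\|\le4$.* Here $\pi(z_j)=z_j$ and the Jacobian of $\pi$ is the identity. Complete the columns of $U_j$ to an orthonormal basis, in which $z_j=(x_j,y_j,u_j)$. Define
$$v_j^i=\big(-g_j+\lambda_jx_j,\ \ \mu_j+\lambda_jy_j+(\omega_{iA}\hat y_{jA})_A,\ \ \lambda_ju_j\big).$$
Up to sign, $\varepsilon_j^i$ is then the $j$th block of the vector in (8). In each middle coordinate the three summands have a common sign. Consequently,
$$\|v_j^i\|\le\|v_j\|/q,\qquad\|\hat y_j\|\le\|v_j\|,\qquad\lambda_j\|(y_j,u_j)\|\le\|v_j\|.$$

We claim that $g_j\le2\|v_j\|$. This is clear if $g_j=0$ or $\lambda_jx_j\le0$. Otherwise $0<x_j<2$ and $\|z_j\|>3$, so $x_j<\|(y_j,u_j)\|$. Then $g_j\le|{-g_j}+\lambda_jx_j|+\lambda_jx_j\le2\|v_j\|$.

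*Levels with $\|z_j\|>4$.* Define $v_j^i=\lambda_jz_j$, so that $\|v_j\|\ge\alpha^{-2}$. By (6), $\|\varepsilon_j^i\|\le C\alpha\|v_j\|$. For small $c_0$ we also have $g_j\le\|v_j\|$ and $\|\hat y_j\|\le5\le\|v_j\|$.

Combining the two cases with (8) gives
$$\|v^i\|\le\|v\|/q,\quad\|g\|\le2\|v\|,\quad\|\hat y\|\le\|v\|,\quad\|\varepsilon^i\|\le C\alpha\|v\|.\tag{9}$$
Fix $c_0$ so that the last factor $C\alpha$ is at most $\gamma/5$. Then $\|\nabla f\|\ge(1-\gamma/5)\|v\|\ge0.9\|v\|$, and
$$\|\nabla f_i\|\le\frac{1+\gamma/5}{q(1-\gamma/5)}\|\nabla f\|\le\frac{1+\gamma/2}q\|\nabla f\|\le\sqrt\rho\,\|\nabla f\|.$$
The last step uses $q\sqrt\rho=1+\gamma\sqrt\rho/2$. This proves the SGC.

For (7), let $j$ be the first level with $\psi_j<1$, so that $\psi_{j-1}=1$.

- If $\chi_j=1$, then $-6\le X_j<1$ by (4) and $|x_j|\le5$. Hence $g_j\ge1$.
- If $\chi_j<1$, then $\nu_j>\alpha^2$, so $j$ is not first in its stage. Every $A$ with $b_{jA}>0$ has $\max\{|s_{j-1,A}|,|s_{jA}|\}>1/8$, and so $\hat y_{j-1,A}^2+\hat y_{jA}^2\ge(\theta_j/32)^2$. Summing over $A$ gives $\|\hat y\|^2\ge\nu_j/32^2$.

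In both cases (9) yields $\|v\|\ge\alpha/32$, which proves (7). ∎

Next we show that a group cannot see beyond a certain subspace. For $A\in\mathcal F_r$, let $V_{r,A}$ consist of all $w$ such that
$$y_{jA}=\theta_jx_j\ \text{ for $j$ in stage $r$},\qquad w_j=0\ \text{ for $j$ in later stages}.$$
The orthogonal projection $\Pi_{r,A}$ onto $V_{r,A}$ acts on each level separately. Also,
$$V_{r',A'}\subseteq V_{r,A}\qquad\text{whenever }r'<r.\tag{10}$$
Let $\zeta=\min_j\theta_j/40$, and define
$$\mathcal N_{r,A}=\{w:\ \|w-\Pi_{r,A}w\|<\zeta,\ \ \|w_j\|\le5\text{ for all }j\}.$$

**Lemma 5:** Let $j^*$ be the last level of stage $r$, and let $w\in\mathcal N_{r,A}$. Then $\psi_j(w)=0$ for all $j\ge j^*$, and $F_i(w)=F_i(\Pi_{r,A}w)$ for all $i\in A$.

*Proof:* On $\mathcal N_{r,A}$, levels of stage $r$ satisfy $|s_{jA}-x_j|<1/16$, and in particular $|s_{jA}|<6$. Later levels satisfy $|x_j|<1/16$ and $|s_{jA'}|<1/16$ for all $A'$.

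By (4), $\psi_j>0$ implies $x_j>3/8$. Hence $\psi_j=0$ for $j>j^*$, and
$$\psi_j>0\quad\Longrightarrow\quad s_{jA}>1/4\qquad\text{for $j$ in stage $r$.}\tag{11}$$
If $\psi_{j^*}>0$, then (11) gives $b_{j^*A}=1$. So $\nu_{j^*}\ge\theta_{j^*}^2=4\alpha^2$, contradicting (4). This proves the first claim.

The segment from $w$ to $\Pi_{r,A}w$ lies in $\mathcal N_{r,A}$. For the second claim it therefore suffices to show that $\nabla F_i\in V_{r,A}$ on this set.

The gradient of $F_i-G$ has no $x$ components and vanishes on later stages. Its $y_{jA}$ components in stage $r$ vanish because $\omega_{iA}=0$. So it lies in $V_{r,A}$.

Now consider a term $\psi_{l-1}\phi_l$ of $-G$. It is nonnegative everywhere, so its gradient is zero wherever its value is zero. Otherwise $\psi_{l-1}>0$, and thus $l\le j^*$. It is enough to check that $\nabla X_j,\nabla\nu_j\in V_{r,A}$ for the levels $j\in\{l-1,l\}$. This is immediate if $j$ lies in an earlier stage.

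If $j$ lies in stage $r$, then $b_{jA}=1$ in a neighborhood of the point. For the first level of the stage this holds by definition. For any other level, $l-1\in\{j-1,j\}$ also lies in stage $r$, and (11) applies to it.

Since $\sigma(s_{jA})=s_{jA}$ nearby, both $\nu_j$ and $X_j-(x_j+\theta_jy_{jA})$ depend locally only on variables $y_{\cdot A'}$ of stage $r$ with $A'\ne A$. These coordinate directions belong to $V_{r,A}$, and so does the gradient of $x_j+\theta_jy_{jA}$. ∎

*Proof of Theorem 2:* Draw the isometries $U_j$ independently and uniformly. Let $U$ be their direct sum, and let $D$ be the dimension of $w$. Fix the algorithm's seed and a schedule with the given profile.

To each group in phase $r$, assign a set $A\in\mathcal F_r$ containing it. Treat the outputs as unanswered queries of one extra group in phase $P+1$, with any fixed $A\in\mathcal F_{P+1}$. By adding dummy queries, assume that every group makes exactly $Q$ queries in its phase. There are then at most $(nP+1)Q$ queries.

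Consider a *surrogate run*, in which a group with label $(r,A)$ is answered using (5) with $w(\mathbf z)$ replaced by $\Pi_{r,A}w(\mathbf z)$. This surrogate function depends on $U$ only through $U\Pi_{r,A}$. By (10), Definition 1, and induction, every query $\mathbf z$ of that group is a function of $U\Pi_{r,A}$.

Choose an orthonormal basis of $V_{r,A}^\perp$ whose vectors are each supported on one level. Let $h$ be such a vector at level $j$. Given $U\Pi_{r,A}$, the vector $U_jh$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Hence $\mathbb E\langle U_jh,\pi(z_j)\rangle^2\le25/(d-D)$. Summing over the basis,
$$\mathbb E\|w(\mathbf z)-\Pi_{r,A}w(\mathbf z)\|^2\le\frac{25D}{d-D}.$$
Take $d\ge D+100(nP+1)QD/\zeta^2$. By Markov's inequality and a union bound, with probability at least $3/4$ every query has $w(\mathbf z)$ in its set $\mathcal N_{r,A}$.

On this event, Lemma 5 and the continuity of $w(\cdot)$ show that the surrogate function equals $f_i$ in a neighborhood of each answered query. By induction, the true run coincides with the surrogate run. Lemma 5 with $r=P+1$ gives $\psi_T=0$ at all outputs. By (7), they all have gradient norm at least $\alpha/40$.

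Averaging over the seed and the schedule, this conclusion has probability at least $9/16$. So it has probability at least $1/2$ for some fixed $U$.

It remains to rescale. Let $\ell=C\alpha^{-2}$ and $\Delta_0=CT$ be the bounds of Lemma 3, and put $\lambda^2=\ell\Delta/(L\Delta_0)$. The functions $(L\lambda^2/\ell)f_i(\mathbf z/\lambda)$ form an instance. The scaling does not depend on $U$, so the preceding argument applies to it. At the outputs, the squared gradient norm is at least
$$\frac{L^2\lambda^2}{\ell^2}\cdot\frac{\alpha^2}{1600}\ge\frac{c\gamma^4L\Delta}{T}.$$
Together with (3), this proves (1). ∎

For fixed $\gamma$, the dimension $Td$ can be taken polynomial in $n,P,Q$ and exponential in $\max_rS_r$.

## IV. Extension to Network Setting

We now turn to link failures on a fixed graph. Link $e$ starts in the failed state with probability $p_e$. Between consecutive rounds, its state is redrawn from this same law with probability $1/\tau$, where $\tau\ge1$, and is kept otherwise. Different links are independent. The link model of [1] is $\tau=1$ and $p_e=p$.

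**Proposition 2:** Let $1\le S\le S_-$ be an integer. Suppose that, when each link is deleted independently with probability $(p_e-\gamma/2)_+$, all components have at most $S$ agents with probability at least $1-1/(2\tau)$. Then
$$\mathcal E\ge\frac{c\gamma^6L\Delta}{\min\{R,\ S(1+R/\tau)\}}.$$

*Proof:* The bound with denominator $R$ is Theorem 2 with $R$ phases of cap $1$.

For the other bound, cut the rounds into $\lceil R/W\rceil$ windows of length at most $W=\lceil\gamma\tau/2\rceil\le2\tau$. Link $e$ is down throughout a window with probability at least
$$p_e(1-1/\tau)^{W-1}\ge(p_e-\gamma/2)_+ ,$$
independently of the other links. So each window is a phase with cap $S$ with probability at least $1-1/(2\tau)$. Split every other window into single rounds.

The expected number of phases per window is at most $1+W/(2\tau)\le2$. With probability at least $3/4$, the schedule therefore has profile $(S,\dots,S)$ with $P=8\lceil R/W\rceil$ entries. Since $PS\le16S(1+R/\tau)/\gamma$, Theorem 2 gives the claim. ∎

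On a star this bound is attained. Let $p_i$ be the failure probability of the link from the server to agent $i$, and let $\bar p=\frac1n\sum_ip_i$.

**Theorem 3:** Consider a star with known $\tau$ and known $p_i\le1-\gamma$, and suppose $n\ge2\gamma^{-2}\ln(12\tau)$. Up to factors depending only on $\rho$ and $\gamma$,
$$\mathcal E\asymp\begin{cases}L\Delta/R,&\text{if }\bar p\le\rho^{-1/2}-2\gamma,\\[2pt] L\Delta/\min\{R,\ n(1+R/\tau)\},&\text{if }\bar p\ge\rho^{-1/2}+2\gamma.\end{cases}$$

*Proof:* *First case.* The lower bound is Theorem 2 with $R$ phases of cap $1$. By Hoeffding's inequality, a round has fewer than $S_+$ working links with probability at most $e^{-2\gamma^2n}\le1/12$. Hence, with probability at least $5/6$, at least half of the rounds have $S_+$ or more working links.

Update only in those rounds, and apply Proposition 1 conditionally on the schedule. Markov's inequality gives $\|\nabla f(\hat{\mathbf z})\|^2\le24L\Delta/(\gamma^2R)$ with probability at least $(5/6)^2>2/3$.

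*Second case.* The deletion process of Proposition 2 removes at least $(\rho^{-1/2}+3\gamma/2)n$ links in expectation. It leaves more than $S_-$ links with probability at most $e^{-\gamma^2n/2}\le1/(12\tau)$. The lower bound follows with $S=\lfloor S_-\rfloor\le n$.

For the upper bound, the server makes $M$ probes spaced $m$ rounds apart. In each probe it picks $i\in[n]$ uniformly and independently, and steps along
$$\mathbf h=\frac{\mathbf 1\{\text{link $i$ works}\}}{1-p_i}\,\nabla f_i(\mathbf z,\xi_i).$$
It ignores the states of all other links.

Condition on the earlier probes and their outcomes. If agent $i$ was last probed $t_i$ rounds ago, the probability that its link works is within $e^{-t_i/\tau}$ of $1-p_i$. For an agent never probed, it equals $1-p_i$. The numbers $t_i$ are distinct positive multiples of $m$, and there are at most $M-1$ of them. Thus
$$\sum_ie^{-t_i/\tau}\le\min\{M-1,\ \tau/m\}.$$

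Let $\kappa=\gamma/(2\sqrt\rho)$. This sum is at most $\kappa n$ for either of two choices:

- $m=1$ and $M=\min\{R,\lceil\kappa n\rceil\}$;
- $m=\lceil\tau/(\kappa n)\rceil$ and $M=\lceil R/m\rceil$.

The better choice has $M\ge\frac\kappa4\min\{R,n(1+R/\tau)\}$. The conditional bias satisfies
$$\|\mathbb E_t\mathbf h-\nabla f\|\le\frac{\sqrt\rho}{\gamma n}\,\kappa n\,\|\nabla f\|=\frac12\|\nabla f\|.$$
So Lemma 1 applies with $a=1/2$ and $B=\rho/\gamma^2$, and Markov's inequality completes the proof. ∎

For permanent failures, the threshold can be located on any graph.

**Corollary 1:** Suppose a random set of links fails before the first round and never recovers. Let $H$ be the largest number of agents in a surviving component.

1. If $H\le S$ with probability at least $3/4$, for an integer $1\le S\le S_-$, then $\mathcal E\ge c\gamma^5L\Delta/S$ for every $R$.
2. If $H\ge S_+$ with probability at least $3/4$, then $\mathcal E\le18L\Delta/(\gamma^2\lfloor R/n\rfloor)$ for every $R\ge n$.

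*Proof:* The first part is Theorem 2 with $P=1$. For the second, each component keeps a common iterate and averages its members' stochastic gradients by flooding, which takes at most $n$ rounds per step. Output a random iterate of the largest component. By Proposition 1 and Markov's inequality, the bound holds with probability at least $\frac34\cdot\frac89=\frac23$. ∎

For example, let each link of the complete graph survive independently with probability $\beta/n$. As $n\to\infty$, the ratio $H/n$ converges in probability to the largest root of $\vartheta=1-e^{-\beta\vartheta}$ [17]. Define
$$\beta^*=\frac{\ln\rho}{2(1-\rho^{-1/2})}.$$
Fix $\beta$ and take $n$ sufficiently large. Then $\mathcal E\to0$ as $R\to\infty$ if $\beta>\beta^*$, and $\mathcal E$ stays bounded away from zero if $\beta<\beta^*$. Since $1<\beta^*<\infty$, a giant component is not sufficient for convergence, and connectivity is not necessary.

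## V. Conclusion

For fixed $\rho$, and away from the threshold, we determined how far the $1/R$ guarantee of [1] extends to persistent cohorts and to bursty links on a star. Above participation fraction $1-1/\sqrt\rho$, temporal correlation does not affect the order of the rate. Below it, in high dimension, a cohort provides at most a number of useful steps proportional to its size. Using its members once each is then optimal up to constants.

Three questions remain open. Our upper and lower bounds differ by polynomial factors in $\rho$ and $1/\gamma$, so they do not describe the critical window. The hard instance has dimension exponential in the cohort size, and we have not shown that this is necessary. On general graphs with bursty links, we have not matched Proposition 2 with an algorithm.
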